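# COLORING k-COLORABLE HYPERGRAPHS IN SUBEXPONENTIAL TIME, WITH AN EXPONENT INDEPENDENT OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For all fixed $k,Q\ge2$ and $\varepsilon>0$, we color any $k$-colorable hypergraph with $N$ vertices and dimension at most $Q$ with $O(N^{1-1/(4k-3)})$ colors, in deterministic time $2^{O(N^\varepsilon)}$. For 2-colorable hypergraphs this is $O(N^{4/5})$ colors in every fixed dimension, whereas the classical polynomial algorithms use $O(N^{1-1/Q})$. Under the Exponential Time Hypothesis, coloring with this many colors is therefore not NP-hard, however large the fixed dimension.

**Résumé.** Pour $k,Q\ge2$ et $\varepsilon>0$ fixés, nous colorions tout hypergraphe $k$-coloriable à $N$ sommets et de dimension au plus $Q$ avec $O(N^{1-1/(4k-3)})$ couleurs, en temps déterministe $2^{O(N^\varepsilon)}$. L'exposant ne dépend pas de la dimension.

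**Keywords:** Hypergraph coloring, approximation, subexponential algorithms, entropy.

## 1. Introduction

In their study of frequency assignment, Meurdesoif and Rottembourg [14] encode as hyperedges the groups of cliques that cannot all receive the same tuple of colors. These groups may be large. One thus has to color, with no monochromatic hyperedge, a hypergraph whose chromatic number $k$ may be small but whose dimension $Q$ (the largest size of a hyperedge) is arbitrary. They extend the semidefinite rounding of Karger *et al.* [9] to this setting, with a guarantee that deteriorates as $Q$ grows. Their relaxation cannot avoid this: if all hyperedges have at least four vertices, the identity matrix is feasible for it with value 2.

Other algorithms deteriorate in the same way. For $k=2$, Alon *et al.* [2] and Chen and Frieze [5] obtained about $N^{1-1/Q}$ colors in 1996. Better results exist in dimension 3 [6, 12], but we know of no published improvement of this exponent for $Q\ge4$. Exhaustive search on small blocks gives only $O(N^{1-\varepsilon})$ colors in time $2^{O(N^\varepsilon)}$. On the negative side, the chromatic number of uniform hypergraphs is hard to approximate within $N^{1-\varepsilon}$ [13]. For constant $k$, the known hardness factors are $N^{o(1)}$ (see [11] and the account in [4]).

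Must the exponent tend to 1 with the dimension? We show that in subexponential time it need not. For fixed $k,Q,\varepsilon$, we obtain in deterministic time $2^{O(N^\varepsilon)}$ a coloring with

$$O\big(N^{1-\alpha_k+\varepsilon}\big)\ \text{colors},\qquad \alpha_k=\frac1{1+4(k-1)(1-1/Q)}>\frac1{4k-3}.$$

For $k=2$ this improves on the exponent $1-1/Q$ as soon as $Q\ge5$. The running time is not polynomial. It is small enough, however, to exclude NP-hardness under the Exponential Time Hypothesis.

The idea is as follows. Let $R$ be an unknown color class. Cut a random hyperedge into a vertex $z$ and two tuples $a,b$. The function

$$\varphi(z)=\Pr[\,a\subseteq R\text{ and }b\subseteq R\mid z\,]$$

vanishes on $R$, so an approximation of it would let us eliminate one color. We show that if $a$ and $b$ each carry little information on $z$, then on a suitable subfamily of the triples there are only $2^{O(N^\varepsilon)}$ essentially different functions $\varphi$. We can then try them all.

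Enumeration on a well-chosen piece of the instance is the strategy of Arora *et al.* [3] for graphs. For exact linear relations, the closest structural results are those of Sanders [15] and of Cohen and Zakharov [7] on sets of moderate doubling. We have neither a group nor exact equations. We borrow from Gowers *et al.* [8] the method of optimizing an entropy functional and testing the optimum on conditionally independent copies.

In the first part, we select the subfamily of triples. In the second, we turn a correlation into a short description valid on a subset of the vertices. In the third, we enlarge this subset and enumerate the functions $\varphi$. The fourth part gives the coloring algorithm.

## 2. Extremal sets of triples

### 2.1. Conventions

In Sections 2 to 4 we fix $Q$ and rationals $\lambda\in(0,1/2)$ and $\eta\in(0,1)$. In a *triple* $(z,a,b)$, the variable $z$ takes at most $N$ values, and each of $a,b$ at most $N^Q$. All our constructions involve a bounded number of variables, each coded on $O(\log N)$ bits. Entropies $H$ and mutual informations $I$ are in base $N$, so that $H(z)\le1$.

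The letter $L$ stands for a quantity $(\log N)^{O(1)}$, which may change from line to line. A number is *significant* if its absolute value is at least $1/L$. Each statement holds for $N$ large, with hidden constants depending only on $Q,\lambda,\eta$ and on the constants hidden in its hypotheses. The $o(1)$ terms are uniform in the same sense.

A *measure* is a non-negative function with total mass between $1/L$ and $L$. Entropies and conditional expectations refer to its normalization. We write $\nu\lesssim\rho$ for $\nu\le L\rho$. A measure is *flat* if, for its marginal on each subset of the variables, the largest value times the size of the support is at most $L$.

**Lemma 1.**

(i) *If $|F|\le L$ and $\int F\,d\nu$ is significant, then the restriction of $\nu$ to some cell is flat and gives $F$ a significant integral. The cell belongs to a family of $L$ sets computed from $\nu$ alone.*

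(ii) *If $\rho$ is flat and $\nu\lesssim\rho$, then $\nu$ is flat, and the entropies of all marginals of $\nu$ and $\rho$ agree up to $o(1)$.*

(iii) *If $X,Y$ are independent given $U$ under $\rho$, and $\nu\lesssim\rho$, then $I_\nu(X;Y|U)=o(1)$.*

(iv) *If $\nu$ is a flat probability then, outside a set of mass $N^{-\Omega(1)}$, each marginal probability $\nu(x_S)$ is within a factor $N^{\eta/4}$ of $N^{-H(x_S)}$.*

*Proof.* (i) Let $\Omega$ be the underlying set, and discard the points of mass below $1/(N|\Omega|)$. Classify the others by the integers $\lfloor\log_2\nu(x_S)\rfloor$, for all subsets $S$ of the variables. One of these $L$ cells carries a significant integral. If $i$ is its integer for $S$, its marginal on $S$ has values at most $2^{i+1}$ and a support of size at most $L2^{-i}$.

(ii) An entropy lies between minus the logarithm of the largest probability and the logarithm of the size of the support. From $\rho$ to $\nu$, supports can only shrink, and probabilities grow by a factor at most $L$.

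(iii) This information is at most the relative entropy of the normalized $\nu$ with respect to the normalized $\rho$, which is at most $\log_NL$.

(iv) The upper bound holds everywhere. The lower bound fails on a mass at most $LN^{-\eta/4}$. □

To *flatten* is to apply (i). By (ii) and (iii), flattening preserves, up to $o(1)$, conditional independences and the entropies of marginals dominated by flat measures. We use this constantly.

### 2.2. Advice and extremality

Let $\mu$ be the uniform law on a set of triples, and $\pi$ its $z$-marginal. An object is *simple* if a fixed universal machine computes its table in polynomial time from $\mu$ and $O(\log N)$ bits of advice. Flattening, taking marginals, conditioning on a value and forming conditionally independent copies all preserve simplicity. For a law on triples, let

$$\Phi=H(z)-\frac1\lambda\big(I(z;a)+I(z;b)\big),\qquad\text{so that}\qquad\lambda\Phi=H(z|a)+H(z|b)-(2-\lambda)H(z).$$

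For a set of triples, $\Phi$ refers to its uniform law. We call $\mu$ *extremal* if it is flat and $\Phi(\nu)\le\Phi(\mu)+o(1)$ for every simple probability $\nu$ carried by the support of $\mu$.

**Proposition 1.** *Given a non-empty set $T$ of triples, one can compute in time $2^{(\log N)^{O(1)}}$ a subset whose uniform law $\mu$ is extremal and satisfies $\Phi(\mu)\ge\Phi(T)-o(1)$.*

*Proof.* Call a set *regular* if its uniform law is flat with the explicit bound $(\log N)^9$. Any probability $\nu$ on triples has $O(\log^7N)$ cells. Conditioning on the cell changes $\Phi$ by $o(1)$ on average, and the cells lighter than $(\log N)^{-8}$ have total mass $O(1/\log N)$. On a cell, $\nu$ is constant up to a factor 2. Hence some cell is regular and has $\Phi\ge\Phi(\nu)-o(1)$.

Start with such a cell for $T$. Run all programs of length at most $(\log N)^2$ on the current set, for $N^{\log N}$ steps. If one outputs a regular subset that increases $\Phi$ by $(\log N)^{-1/2}$, move to this subset and repeat. It suffices to evaluate $\Phi$ within $1/\log N$. As $\Phi$ is bounded, there are $O(\sqrt{\log N})$ moves. The final law is extremal, because the cells of a simple measure are simple and have therefore been tried. □

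From now on $\mu$ is extremal. Apart from flatness, we use only the following consequence.

**Proposition 2.** *For any simple measure on $(z,a,b,Y)$ whose marginal on triples is $\lesssim\mu$,*

$$(2-\lambda)I(z;Y)\le I(z;Y|a)+I(z;Y|b)+o(1).\tag{1}$$

*Proof.* The law of the triple given any value of $Y$ is simple, so its $\Phi$ is at most $\Phi(\mu)+o(1)$. The unconditioned law has $\Phi=\Phi(\mu)+o(1)$ by Lemma 1(ii). Average over $Y$ and subtract the two expressions of $\lambda\Phi$. □

## 3. Reading a function from a correlation

We fix an auxiliary function $\xi(z)\in[0,1]$, whose values are multiples of $N^{-3}$. All bounds will be uniform in $\xi$.

A function $t(\cdot,W)$ with values in $[-1,1]$ is *known given $W$* if, for each value of $W$, its table can be computed in polynomial time from $\mu$, $\xi$ and $N^{4\eta}L$ bits of advice. The advice may depend arbitrarily on that value. When there is no $W$, we just say *known*. This property is preserved by bounded products and by enlarging $W$. It is also preserved by conditional expectation, under a simple measure, given variables that include $W$.

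A function $h(z)\in[-1,1]$ is *readable at cost $w$* if there are a simple flat measure $\rho$ on $(z,W)$, with $z$-marginal $\lesssim\pi$, and a function $\psi(z,W)$ known given $W$, such that

$$I_\rho(z;W)\le w+o(1)\qquad\text{and}\qquad\int h\psi\,d\rho\ \text{ is significant.}$$

Informally, $h$ correlates with functions of short description on subsets of relative size $N^{-w}$.

We need two tools. For any operator $M$, any vectors $f,g$ of norm at most 1 and any integer $r\ge1$,

$$\langle f,(MM^*)^rf\rangle\ge\langle f,Mg\rangle^{2r}.\tag{2}$$

This follows from the Cauchy–Schwarz inequality, and Jensen's inequality for the spectral measure of $f$. The second tool is the mistake bound of Aaronson *et al.* [1], whose proof we recall. Its use below is modeled on the treatment of two-query codes by Kerenidis and de Wolf [10].

**Lemma 2.** *Let $X_z$ be given symmetric matrices of order $d$ and norm at most 1, let $v$ be a unit vector, and let $0<\delta<1$. There is a sequence of at most $4\delta^{-2}\ln d$ pairs $(z,\pm)$ from which all the numbers $v^TX_zv$ can be computed within $2\delta$, in time polynomial in the data and $1/\delta$.*

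*Proof.* Start from $S=0$, and write $P=e^S/\operatorname{tr}e^S$. While some $X=\pm X_z$ satisfies $v^TXv-\operatorname{tr}(PX)>\delta$, record it and add $\delta X/2$ to $S$.

The potential $\ln\operatorname{tr}e^S-v^TSv$ is non-negative and starts at $\ln d$. By the Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$, and by $e^x\le1+x+x^2$ for $|x|\le1$, each step lowers it by at least $\delta^2/2-\delta^2/4$. At the end, $\operatorname{tr}(PX_z)$ is within $\delta$ of $v^TX_zv$ for every $z$, and we compute it within $\delta$. □

**Proposition 3.** *Let $\nu$ be a simple flat measure on $(z,a,b,W)$ with $z$-marginal $\lesssim\pi$. Let $t(z,a,b,W)$ be known given $W$, and let $f,g,h$ take values in $[-1,1]$. If $\int t\,h(z)f(a)g(b)\,d\nu$ is significant, then $h$ is readable at cost*

$$I(z;W)+\sigma+4\eta,\qquad\text{where }\ \sigma=I(z;a|W)+I(z;b|W).$$

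*Proof.* Put

$$H_0=H(z|W),\qquad e_0=H_0-\sigma/2-\eta,\qquad\tau=H_0-\sigma-3\eta.$$

Take an integer $m$ with $3/\sqrt m\le\eta$, and let $\theta=2^{-m}$. We call *relation* a simple flat measure on $(z_1,\dots,z_j,U)$ such that:

- each $z_i$ has marginal $\lesssim\pi$, and $H(z_i|U)\le H_0+o(1)$;
- $\int t'\prod_ih(z_i)$ is significant for some $t'$ known given $U$;
- the *rate* $e=H(z_1,\dots,z_j|U)/j$ is at least $e_0-o(1)$.

*Step 1: a relation exists.* Normalize $\nu$, and let $j\ge2Q/\eta$ be a large constant power of 2. Apply (2), with $r=j/2$, to the operator $(Mg)(a,W)=\mathbb E[t\,h(z)g(b,W)\mid a,W]$. We find that $f(x_0)f(x_j)\prod_it_ih(z_i)$ has significant expectation on a random path

$$x_0,\ z_1,\ x_1,\ \dots,\ z_j,\ x_j.$$

Here the $x_i$ are alternately values of $a$ and of $b$, and $t_i$ is the value of $t$ at step $i$. Each step, together with $W$, has law $\nu$, and is independent of the past given $(x_{i-1},W)$. After flattening,

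$$H(z_1,\dots,z_j|W)\ge\sum_iH(z_i|x_{i-1},W)-o(1)=j(H_0-\sigma/2)-o(1).$$

Let $U=(W,x_0,x_j)$. Conditioning on $U$ instead of $W$ loses at most $2Q\le\eta j$. Replace $f(x_0)f(x_j)$ by the best sign for each value of $U$, which takes one bit of advice, and integrate out the other $x_i$. This gives a relation.

*Step 2: improving the rate.* Given a relation, let $\Gamma(r)$ be the mean of $H(z_i|z_S,U)$ over the sets $S$ of size $r$ and the indices $i\notin S$. It is non-increasing, with values in $[0,1]$.

Suppose that $\Gamma((1-\theta)j)\le\tau$. By the chain rule and averaging, there is a partition $(A,B)$ of the indices with $|B|=\theta j$ and $H(z_B|z_A,U)\le\theta j\tau$. Let $z'_A$ be a conditionally independent copy of $z_A$ given $(z_B,U)$. By Cauchy–Schwarz,

$$t'(z_A,z_B,U)\,t'(z'_A,z_B,U)\prod_{i\in A}h(z_i)h(z'_i)$$

has a significant integral. Flatten. Since $\tau+H_0=2e_0-\eta$, we have, up to $o(1)$,

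$$\begin{aligned}H(z_A,z'_A|U)&\ge H(z_A|U)+H(z_A|z_B,U)\\&=2je-H(z_B|z_A,U)-H(z_B|U)\\&\ge2je-\theta j(\tau+H_0)\ \ge\ 2(1-\theta)je+\theta j\eta.\end{aligned}$$

Integrating out $z_B$, we obtain a relation on $2(1-\theta)j$ indices whose rate is at least $e+\theta\eta/2$. This can happen at most $2/(\theta\eta)$ times. If the initial $j$ is a large enough power of 2, then $\theta j$ stays an integer throughout. So we reach a relation with $\Gamma((1-\theta)j)>\tau$.

*Step 3: a nearly independent splitting.* Let $r_l=(1-2^{-l})j$ for $0\le l\le m$. For some $l<m$ we have $\Gamma(r_l)-\Gamma(r_{l+1})\le1/m$. Choose at random a set $S$ of size $r_l$, an index $i\notin S$, and a partition $(A,B)$ of the other indices into sets of sizes $r_{l+1}-r_l$ and $r_{l+1}-r_l-1$. Put

$$U'=(z_S,U),\qquad D=I(z_i;z_A|U')+I(z_i;z_B|U').$$

The mean of $H(z_i|U')$ exceeds $\tau$, and the mean of $D$ is at most $2/m$. Fix a choice for which $H(z_i|U')-\sqrt m\,D$ is at least its mean. As $0\le H(z_i|U')\le1$, it satisfies

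$$H(z_i|U')\ge\tau-\eta,\qquad D\le3/\sqrt m\le\eta.$$

*Step 4: a short description.* Rename $z_i,z_A,z_B$ as $z,a,b$. Let $f(a)$ and $g(b)$ now be the products of $h$ over $A$ and over $B$, and let $\rho$ be the normalized measure. By Lemma 1(iv), outside a set of mass $N^{-\Omega(1)}$,

$$\rho(a|z,U')\le K\rho(a|U'),\qquad\rho(b|z,U')\le K\rho(b|U'),\qquad K=\lceil N^{2\eta}\rceil.$$

Set $t'=0$ where these inequalities fail; the integral stays significant. For each value of $U'$, define the matrices

$$M_z(a,b)=\frac{t'(z,a,b,U')\,\rho(a,b|z,U')}{\sqrt{\rho(a|U')\rho(b|U')}}.$$

By Cauchy–Schwarz and the two inequalities above, $\|M_z\|\le K$. Moreover $\mathbb E[t'fg\mid z,U']=x^TM_zy$, where the vectors $x_a=f(a)\sqrt{\rho(a|U')}$ and $y_b=g(b)\sqrt{\rho(b|U')}$ have norm at most 1 and do not depend on $z$.

Apply Lemma 2 to the matrices $K^{-1}\begin{pmatrix}0&M_z\\M_z^T&0\end{pmatrix}$ and the vector $(x,y)/\sqrt2$, completed to a unit vector by a dummy coordinate. With $\delta=1/(KL)$, it describes $x^TM_zy$, within any prescribed $1/L$, by $N^{4\eta}L$ bits. After truncation to $[-1,1]$ we have a function $\psi(z,U')$, known given $U'$, with $\int h\psi\,d\rho$ significant.

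The entropy of $z$ is $H(\pi)+o(1)$ under both $\nu$ and $\rho$. Hence

$$I_\rho(z;U')\le H(\pi)-\tau+\eta+o(1)=I_\nu(z;W)+\sigma+4\eta+o(1).\qquad\square$$

## 4. Enumeration of the dual functions

### 4.1. Contraction of the cost

A *dual function* is a function $z\mapsto\mathbb E_\mu[s(z,a,b)f(a)g(b)\mid z]$, where $s$ is known and $f,g$ are arbitrary functions with values in $[-1,1]$. Let $\mathcal D$ be the convex hull of the dual functions. We consider the property

$\mathcal P(w)$: *every $h\in\mathcal D$ of significant norm in $L^2(\pi)$ is readable at cost $w$.*

Property $\mathcal P(1)$ holds: take $W=z$ and $\psi=\operatorname{sign}h$. We are going to decrease $w$. We first remove side variables attached to $a$ (or, symmetrically, to $b$).

**Lemma 3.** *Let $\rho(a,W)$ be a simple measure with $\rho(a)\lesssim\mu(a)$, let $E$ be a simple set, and let $|F|\le1$. Then*

$$\sum_W\frac{\rho(a,W)}{\mu(a)}\,\mathbf 1_E(z,a,b,W)\,F(a,W)$$

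*is $L$ times a convex combination of products $s(z,a,b)f(a)$, with $s$ simple and $|s|,|f|\le1$.*

*Proof.* Take an integer $C\le L$ with $\rho(a)\le C\mu(a)$. For each $a$, place consecutive intervals of lengths $\rho(a,W)/(C\mu(a))$ in $[0,1]$. A point $\omega\in[0,1]$ selects at most one value $W_\omega(a)$ for each $a$. The sum is $C$ times the mean over $\omega$ of $\mathbf 1_E(z,a,b,W_\omega(a))\,F(a,W_\omega(a))$, taken to be 0 when no value is selected. There are polynomially many maps $W_\omega$, and each is simple. □

The next lemma makes one of the two sides known, while controlling what this reveals about $z$ to the other side.

**Lemma 4.** *Assume $\mathcal P(w)$, and let $h\in\mathcal D$ have significant norm. Up to exchanging the roles of $a$ and $b$, there are a simple flat measure $\nu$ on $(z,a,b,W)$ whose marginal on triples is $\lesssim\mu$, a function $t$ known given $W$, and a function $|g|\le1$, such that $\int t\,h(z)g(b)\,d\nu$ is significant and*

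$$I(z;W|a)=o(1),\qquad I(z;W|b)\le w+\eta.$$

*Proof.* A *stage* consists of a simple flat measure $\rho(a,W)$ with $\rho(a)\lesssim\mu(a)$, a function $F(a,W)$ known given $W$, a known $s(z,a,b)$ and a function $|g(b)|\le1$, such that $sFhg$ has a significant integral against

$$\mu(z,a,b)\,\rho(a,W)/\mu(a).$$

Its *weight* is $I_\rho(a;W)$. We also allow stages with $a$ and $b$ exchanged.

Since $\langle h,h\rangle$ is significant, $h$ has a significant inner product with a single dual function. This gives a stage of weight at most $Q$, with $W=a$ and $F$ a sign.

Given a stage, flatten the displayed measure. Call $E$ the cell and $\nu$ the restriction. Then $I(z,b;W|a)=o(1)$. If $v=I(z;W|b)$ is at most $w+\eta$, we are done, with $t=sF$. Otherwise we build a stage of smaller weight. Let

$$G(b)=\frac1{\mu(b)}\sum_{z,a,W}\nu\,sFh,\qquad\varphi(z)=\frac1{\pi(z)}\sum_{a,b,W}\nu\,sFG.$$

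We have $|G|\le L$, and $\mathbb E_\mu[Gg]$ is significant. So $\mathbb E_\mu[G^2]=\mathbb E_\pi[h\varphi]$ is significant, and $\varphi$ has significant norm. By Lemma 3, $\varphi/L\in\mathcal D$. Thus $\mathcal P(w)$ provides a measure $\rho_1(z,X)$ with $I(z;X)\le w+o(1)$, and a function $\psi(z,X)$, such that $\int\varphi\psi\,d\rho_1$ is significant. This is the integral of $sF\psi G$ against

$$\nu(z,a,b,W)\,\rho_1(z,X)/\pi(z).$$

The marginals of this measure on $(z,a,b,W)$ and $(z,X)$ are $\lesssim\nu$ and $\lesssim\rho_1$. Under it, $X$ is independent of $(a,b,W)$ given $z$.

Flatten it. Put $W'=(W,X)$, let $\rho'$ be the marginal on $(b,W')$, and let $F'=\mathbb E[sF\psi\mid b,W']$. Then $F'$ is known given $W'$, and $\int F'G\,d\rho'$ is significant. Expand $G$ by its definition, apply Lemma 3 to the sum over $W$ that it contains, and keep the best term of the convex combination. We obtain a known $s'$ and a function $|f(a)|\le1$ such that $s'F'hf$ has a significant integral against $\mu(z,a,b)\rho'(b,W')/\mu(b)$. This is a new stage.

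Computed in the last flattened measure, its weight is

$$I(b;W')\le I(z,a,b;W,X)-I(z;W,X|b)\le I_\rho(a;W)+w-v+o(1).$$

The weight has thus dropped by at least $\eta/2$. So the process stops after at most $2Q/\eta$ such steps. □

**Proposition 4.** *Let $\beta=\lambda/(1-\lambda)$ and $\kappa=\beta+(1-\beta)/(2-\lambda)$. Then $\kappa<1$, and $\mathcal P(w)$ implies $\mathcal P(\kappa w+6\eta)$.*

*Proof.* As $\lambda<1/2$, we have $\beta<1$, hence $\kappa<1$. Let $h\in\mathcal D$ have significant norm, and take $\nu,t,g$ from Lemma 4, with $\nu$ normalized. Put $u=I(z;W)$ and $v=I(z;W|b)\le w+\eta$. Inequality (1) with $Y=W$ gives

$$(2-\lambda)u\le v+o(1).\tag{3}$$

Choose $r$ with $\lambda^r\le\eta$. Draw $(z_0,W)$ from $\nu$, and keep $W$ fixed along the following walk. From $z_i$, draw $(a_i,b_i)$ from $\nu$ given $(z_i,W)$, then draw $(z_{i+1},a'_i)$ from $\nu$ given $(b_i,W)$. Apply (2) to $h$ and the operator $g\mapsto\mathbb E[tg\mid z,W]$. It shows that the product of $h(z_0)h(z_r)$ and of the $2r$ values of $t$ along the walk has significant expectation.

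Now write $h(z_r)$ as a convex combination of dual functions, and keep the best one, say $\mathbb E_\mu[sf^*g^*\mid z_r]$. Accordingly, draw a last pair $(a^*,b^*)$ from $\mu$ given $z_r$, independently of all the rest. Then

$$h(z_0)\,f^*(a^*)\,g^*(b^*)\times(\text{a function known given }W)\tag{4}$$

has significant expectation. Flatten the whole measure. Every triple in it has marginal $\lesssim\mu$. We omit the $o(1)$ terms below.

Let $Y=(W,z_0)$ and $J_i=I(z_i;z_0|W)$. Then $I(z_i;Y)=u+J_i$. For $i<r$, the Markov property gives

$$\begin{aligned}I(z_i;Y|a_i)&=I(z_i;W|a_i)+I(z_i;z_0|a_i,W)\le J_i,\\I(z_i;Y|b_i)&=v+J_i-I(b_i;z_0|W)\le v+J_i-J_{i+1}.\end{aligned}$$

So (1), applied to $(z_i,a_i,b_i)$, yields $J_{i+1}\le\lambda J_i+v-(2-\lambda)u$. With (3) and $J_0\le1$, we get

$$I(z_r;Y)=u+J_r\le\eta+\frac{v-u}{1-\lambda}.$$

The pair $(a^*,b^*)$ is independent of $Y$ given $z_r$. Hence $I(z_r;Y|a^*)=I(z_r;Y)-I(a^*;Y)$, and likewise for $b^*$. Applying (1) to the last triple, we obtain

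$$I(z_0;a^*|W)+I(z_0;b^*|W)\le I(a^*;Y)+I(b^*;Y)\le\lambda I(z_r;Y)\le\eta+\beta(v-u).$$

In (4), integrate out everything except $(z_0,a^*,b^*,W)$, and apply Proposition 3. Using (3) again, $h$ is readable at cost

$$u+\beta(v-u)+5\eta\le\kappa v+5\eta\le\kappa w+6\eta.\qquad\square$$

### 4.2. A short list of approximations

We can now state the structural theorem. Its proof ends with a standard boosting argument, as in [17].

**Theorem 1.** *Fix $Q$, a rational $\lambda\in(0,1/2)$, and $\varepsilon,\delta>0$. For $N$ large, given a non-empty set $T$ of triples, one can compute in deterministic time $2^{O(N^\varepsilon)}$ a non-empty subset of $T$, with uniform law $\mu$ and $z$-marginal $\pi$, and a list of functions $\xi(z)\in[0,1]$, such that:*

- $\max_z\pi(z)\le N^{-\Phi(T)+\varepsilon}$;
- *for all $f,g$ with values in $[0,1]$, the function $\varphi(z)=\mathbb E_\mu[f(a)g(b)\mid z]$ is within $\delta$, in $L^2(\pi)$, of a member of the list.*

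*Proof.* Take $\mu$ from Proposition 1. The first assertion follows from flatness and $H(\pi)\ge\Phi(\mu)$.

Let $w=7\eta/(1-\kappa)$, with $\eta$ so small that $2w+9\eta\le\min(\varepsilon,1)$. Starting from $\mathcal P(1)$, a bounded number of applications of Proposition 4 gives $\mathcal P(w)$, uniformly in the auxiliary function $\xi$.

We let $\xi$ be the current approximation of $\varphi$, starting from 0. Suppose that $\|\varphi-\xi\|>\delta$. Both $\varphi$ and $-\xi$ are dual functions, so $(\varphi-\xi)/2$ is readable at cost $w$, through some normalized $\rho$ and some $\psi$. By Lemma 1(iv), we have $\rho(z|W)\le N^{w+\eta}\pi(z)$ outside a set of mass $N^{-\Omega(1)}$. Set $\psi=0$ where this fails. For a suitable value of $W$ and a suitable sign, the function

$$\chi(z)=\pm\frac{\psi(z,W)\,\rho(z|W)}{\lceil N^{w+\eta}\rceil\,\pi(z)}$$

satisfies $|\chi|\le1$ and $\langle\varphi-\xi,\chi\rangle\ge\gamma$, where $\gamma=1/\lceil N^{w+2\eta}\rceil$.

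Replace $\xi$ by $\xi+\gamma\chi$, truncated to $[0,1]$ and rounded to multiples of $N^{-3}$. This lowers $\|\varphi-\xi\|^2$ by at least $\gamma^2-2N^{-3}\ge\gamma^2/2$. So there are at most $2\gamma^{-2}$ steps. Each is computed from $\mu$ and the current $\xi$ in polynomial time, with $N^{4\eta}L$ bits of advice, and the hidden constants are the same at every step.

The final $\xi$ is therefore computed from $\mu$ in polynomial time by a program of at most $N^\varepsilon$ bits. To form the list, run all such programs for $N^{\log N}$ steps and keep the well-formed outputs. □

## 5. Hypergraph coloring

A set of vertices is *stable* if it contains no hyperedge. We put $c=4(1-1/Q)$, so that $\alpha_k=1/(1+c(k-1))$.

### 5.1. Eliminating one color

Theorem 1 is useful only if $a$ and $b$ often lie in the color class. When they do not, we should treat $a\cup b$ as a new, smaller hyperedge, as in [2, 5]. We do this fractionally, by the perceptron method.

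**Proposition 5.** *Fix $Q$ and rationals $\alpha,\varepsilon,\delta\in(0,1)$, and let $\delta'=(\delta/2)^Q/4$. Given a hypergraph of dimension at most $Q$ on $N$ vertices, with $N$ large, one can find in deterministic time $2^{O(N^\varepsilon)}$:*

- *either a stable set of size at least $N^\alpha$;*
- *or a list of sets of size at least $N^{1-c\alpha-\varepsilon}$ such that, for every stable set $R$ and every set $X$ of at most $\delta'N$ vertices, some listed $U$ satisfies $|U\cap(R\cup X)|\le\delta|U|$.*

*Proof.* Consider the points $y=(p,x)$ with a coordinate $p_S\in[0,1]$ for each vertex set $S$ with $1\le|S|\le Q$, and a coordinate $x_v\in[0,1]$ for each vertex. Let $\mathcal K$ be the polytope defined by $p_S=0$ on hyperedges and $\sum_vx_v\le\delta'N$. We put $p_\emptyset=1$. A pair $(R,X)$ defines a point $y^*\in\mathcal K$, by $p_S=\mathbf 1[S\subseteq R]$ and $x=\mathbf 1_X$. The algorithm starts from $y=0$ and repeats the following round, which does not depend on $(R,X)$.

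*Finding triples.* Let $V'=\{v:x_v\le2\delta'\}$, so that $|V'|\ge N/2$. Call a set $S\subseteq V'$ of size at most $Q$ *bad* if $p_S<(\delta/2)^{|S|}$. Hyperedges inside $V'$ are bad. Let $m_j$ be the number of minimal bad sets of size $j$, and let $q=4N^{\alpha-1}$.

Suppose that $m_jq^j\le N^\alpha/Q$ for all $j$. Keep each vertex of $V'$ with probability $q$, and delete one vertex from each minimal bad set that is kept. The result is stable and has expected size at least $N^\alpha$. We find such a set by the method of conditional expectations, and stop.

Otherwise $m_j=\Omega(N^{j-\alpha(j-1)})$ for some $j$. Let $(v_1,\dots,v_j)$ be a uniformly random minimal bad set of size $j$, in random order. By the chain rule, both $\sum_iH(v_i|v_{<i})$ and $\sum_iH(v_i|v_{>i})$ are at least $j-\alpha(j-1)-o(1)$. So for some $i$ the triples $(z,a,b)=(v_i,v_{<i},v_{>i})$ form a set $T$ with

$$H(z|a)+H(z|b)\ge2-c\alpha/2-o(1),\qquad\text{hence}\qquad\Phi(T)\ge1-\frac{c\alpha}{2\lambda}-o(1).$$

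*Listing sets.* Apply Theorem 1 to $T$, with $\lambda$ close enough to $1/2$ and with parameters $\varepsilon/4$ and $\delta'/2$. We get $\max\pi\le N^{-1+c\alpha+\varepsilon/2}$. For each function $\xi$ obtained, list those level sets $\{z:\pi(z)\xi(z)>\omega\}$ that have at least $N^{1-c\alpha-\varepsilon}$ elements.

*Updating.* Consider the affine function

$$\ell(p,x)=\mathbb E_\mu\big[\delta\,p_{a\cup b}-p_{a\cup b\cup\{z\}}-x_z\big].$$

Its gradient has norm at most 3. Replace $y$ by the Euclidean projection of $y-(\delta'/9)\nabla\ell$ on $\mathcal K$.

We now analyze a round, for a fixed pair $(R,X)$. Before the update, the minimality of the bad sets gives

$$\ell(y)\ge\delta(\delta/2)^{j-1}-(\delta/2)^j-2\delta'\ge2\delta'.$$

If $\ell(y^*)<\delta'$, the update therefore lowers $\|y-y^*\|^2$ by at least $\delta'^2/9$. This squared distance is initially $O(N^Q)$. We run $O(N^Q)$ rounds, enough for one of them to have $\ell(y^*)\ge\delta'$.

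In that round, let $\varphi(z)=\Pr_\mu[a\subseteq R,\ b\subseteq R\mid z]$. Then $\mathbb E_\pi[\varphi\,(\delta-\mathbf 1_{R\cup X})]\ge\ell(y^*)\ge\delta'$. So one of the functions $\xi$ satisfies

$$\sum_z\pi(z)\xi(z)\big(\delta-\mathbf 1_{R\cup X}(z)\big)\ge\delta'/2.$$

Integrating over the levels $\omega\in[0,\max\pi]$, we find a level set $U$ with

$$\delta|U|-|U\cap(R\cup X)|\ge\frac{\delta'}{2\max\pi}\ge N^{1-c\alpha-\varepsilon}.$$

This set has been listed, and has the required property. □

### 5.2. The coloring algorithm

**Lemma 5.** *For all fixed $k\ge1$, $Q\ge2$ and $\varepsilon>0$ there is $\delta_k>0$ with the following property. If $N$ is large, and a hypergraph of dimension at most $Q$ becomes $k$-colorable after the deletion of at most $\delta_kN$ vertices, then a stable set of size at least $N^{\alpha_k-\varepsilon}$ can be found in deterministic time $2^{O(N^\varepsilon)}$.*

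*Proof.* We may assume that $\varepsilon$ is small and rational. For $k=1$, take $\delta_1=1/(2Q)$. A maximal family of disjoint hyperedges has at most $\delta_1N$ members. The vertices it leaves uncovered form a stable set of size at least $N/2$.

For $k\ge2$, let $\delta$ be the constant for $k-1$ and $\varepsilon/2$. Apply Proposition 5 with $\alpha_k$, $\varepsilon/2$ and $\delta$, and put $\delta_k=\delta'$. If it returns a stable set, we are done. Otherwise, run the algorithm for $k-1$ on each listed set, and keep the largest stable set found.

Take for $X$ the deleted vertices and for $R$ one color class. Some listed $U$ then becomes $(k-1)$-colorable after the deletion of at most $\delta|U|$ vertices. Since $(1-c\alpha_k)\alpha_{k-1}=\alpha_k$, it yields a stable set of size at least

$$N^{(1-c\alpha_k-\varepsilon/2)(\alpha_{k-1}-\varepsilon/2)}\ge N^{\alpha_k-\varepsilon}.\qquad\square$$

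**Theorem 2.** *For all fixed $k,Q\ge2$ and $\varepsilon>0$, a $k$-colorable hypergraph with $N$ vertices and dimension at most $Q$ can be colored with*

$$O\Big(N^{1-\frac1{1+4(k-1)(1-1/Q)}+\varepsilon}\Big)$$

*colors in deterministic time $2^{O(N^\varepsilon)}$. In particular, $O(N^{1-1/(4k-3)})$ colors can be achieved in this time.*

*Proof.* Repeatedly give a new color to the stable set of Lemma 5 and remove it. Going from $n$ to $n/2$ vertices uses $O(n^{1-\alpha_k+\varepsilon})$ colors, and these bounds form a geometric series. The last $O(1)$ vertices get a color each. For the second assertion, decrease $\varepsilon$ below $\alpha_k-1/(4k-3)$, which is positive. □

**Corollary 1.** *Fix $k,Q\ge2$, and assume the Exponential Time Hypothesis. In dimension at most $Q$, distinguishing $k$-colorable hypergraphs from those of chromatic number greater than $N^{1-1/(4k-3)}$ is not NP-hard under polynomial-time reductions.*

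*Proof.* For large $N$ and small $\varepsilon$, Theorem 2 solves this problem in time $2^{O(N^\varepsilon)}$. A polynomial reduction would then solve 3-SAT on $n$ variables in time $2^{O(\sqrt n)}$, by a suitable choice of $\varepsilon$. □

The dimensions in [14] are not bounded. We can allow this if the hyperedges are not too numerous.

**Corollary 2.** *For all fixed $k\ge2$ and $C,\varepsilon>0$, a $k$-colorable hypergraph of any dimension with at most $N^C$ hyperedges can be colored with $O(N^{1-1/(4k-3)+\varepsilon})$ colors in deterministic time $2^{O(N^\varepsilon)}$.*

*Proof.* Let $Q=\lceil C/\varepsilon\rceil+1$. In a random coloring with $\lceil N^\varepsilon\rceil$ colors, the expected number of monochromatic hyperedges of size greater than $Q$ is at most $N^{C-\varepsilon Q}<1$. Find a coloring with none by conditional expectations. Take its product with the coloring given by Theorem 2 for the remaining hyperedges. □

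## Concluding remarks

For a fixed chromatic number, a large fixed dimension does not force a nearly linear number of colors, once subexponential time is allowed. The algorithm enumerates programs, and its constants grow very fast as $\varepsilon$ decreases, so its interest is theoretical. We do not know whether an exponent below 1 and independent of the dimension can be reached in polynomial or quasi-polynomial time.

The best exponent also remains open. For $k=2$ we obtain $4/5$. The lower bounds of Schoenebeck [16] for semidefinite hierarchies on random parity constraints suggest that no exponent below $1/2$ can hold in all dimensions.
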